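\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs,enumerate,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}

\title{\bf Most productive scale size without homotheticity: Minimax exponents under the Regular Ultra Passum law and convex isoquants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the most productive scale size can be estimated from $n$ firms when a production function with $d\ge2$ inputs is increasing, obeys the Regular Ultra Passum law and has convex, possibly non-homothetic, isoquants. The function need not be differentiable. We assume that its elasticity of scale lies between positive constants and falls at a minimum speed, that inputs are exogenous with a positive, twice differentiable density on a compact region, and that noise is sub-Gaussian. For one input mix the minimax error has order $n^{-1/(d+4)}$. For a cube of mixes of side $\lambda\ge n^{-1/(d+4)}$, we study the output level at which the average elasticity crosses one. Its minimax error is
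\[
\max\big\{(n\lambda^{d-1})^{-1/5},\ (n^2\lambda^{d-1})^{-1/(d+6)}\big\}
\]
up to logarithmic factors, and up to constants when $d\le3$. For a fixed cube, the single-input exponent $1/5$ therefore holds if and only if $d\le4$. In contrast, the average of the mix-specific scale sizes is, up to logarithmic factors, as hard to estimate as one of them.
\end{abstract}

\section{Introduction}
\label{sec:intro}

At what size does a firm stop gaining from growth, and how many firms must be observed to find out? The Regular Ultra Passum (RUP) law of \citet{frisch} gives the first question a definite answer. The elasticity of scale falls as inputs grow, and productivity peaks where it crosses one. This point is the most productive scale size (MPSS) of \citet{banker}. The present paper concerns the second question.

If the technology is homothetic, every input mix reaches its MPSS at the same output. \citet{olesen} and \citet{hwangbo} estimate technologies satisfying the RUP law under that restriction. \citet{yagi} remove it and ask only that isoquants be convex. Their main empirical finding is that the MPSS of Japanese cardboard producers changes with the capital-to-labor ratio. Their theory gives consistency for isoquants and for the production function along rays. It leaves open how precisely the MPSS can be located, how finely it can be resolved by input mix, and whether giving up homotheticity brings back the curse of dimensionality.

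We answer these questions in the minimax sense. Take a group of input mixes forming a cube of side $\lambda$, and let its MPSS be the output level at which no common rescaling of inputs raises the group's geometric mean productivity. The case $\lambda=0$ is the usual MPSS on one ray. Besides the axioms, we assume that the elasticity lies between positive constants, falls at a minimum speed and crosses one inside the sampled region. Inputs are exogenous with an unknown, positive, twice differentiable density, and noise is sub-Gaussian. Kinks are allowed both along rays and in isoquants. With $\bar\lambda=\max\{\lambda,n^{-1/(d+4)}\}$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax error is, up to logarithmic factors, the larger of
\begin{equation}
\label{eq:rates}
\alpha_n=(n\bar\lambda^{d-1})^{-1/5}
\qquad\text{and}\qquad
\beta_n=(n^2\bar\lambda^{d-1})^{-1/(d+6)}.
\end{equation}

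The first term is the rate for a technology with one input, applied to the roughly $n\bar\lambda^{d-1}$ firms in the group. With two or three inputs it is the exact order of the error. Thus the scale sizes of a fixed capital-intensive group and a fixed labor-intensive group can be compared at rate $n^{-1/5}$, although the isoquants are unknown and change shape with output.

The second term is the cost of locating the isoquants, and it dominates for wide groups once $d\ge5$. It comes from their corners. Near a corner few observations bear on the position of the isoquant, and the RUP law lets the elasticity fall abruptly there. Convexity limits how many mixes can lie near corners. We bound their share by a duality argument and construct technologies for which the resulting error is unavoidable.

It matters that elasticities are averaged before the optimum is taken. Theorem~\ref{thm:mean} shows that the average of the ray-by-ray scale sizes over a fixed group has the same exponent, $1/(d+4)$, as a single ray. Theorem~\ref{thm:variants} shows how the exponent changes when convexity is dropped or smoothness along rays is added.

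Several lines of earlier work are close to ours. For one regressor, \citet{feng} obtain optimal rates for an S-shaped function and, up to a logarithm, for its inflection point, and \citet{ccz} study the minimizer of a convex function. \citet{mukherjee} give risk bounds for least squares under monotonicity and convex isoquants, with no restriction on returns to scale. \citet{lewbel} treat smooth homothetic models. The principle that averaging over the other coordinates can restore a one-dimensional rate goes back at least to \citet{newey}. \citet{qiao} and \citet{chengao} establish it for integrals over unknown level sets of sufficiently smooth functions. Those results do not apply here, because our integrand is a possibly discontinuous derivative and our level sets are only convex.

Our methods also have precedents. The isoquant estimator uses simultaneous bounds for local averages, as in \citet{dumbgen}. The bound on corners is a version for convex functions of the polarity argument that \citet{arya} use to count small Macbeath regions. The lower bounds use priors with matching moments, following \citet{lns} and \citet{cailow}.

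Section~\ref{sec:model} sets out the axioms and the target. Section~\ref{sec:algorithm} describes the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the proofs.

\section{Model framework}
\label{sec:model}

Let $g$ be a positive production function of $d\ge2$ inputs, and put $D=d-1$. We describe an input vector $x$ by its log scale $s=\log x_d$ and its mix $v=(x_1,\ldots,x_{D})/x_d$, and write
\[
x(s,v)=e^s(v,1),\qquad G(s,v)=g(x(s,v)).
\]
The sampled region is $\Omega=[-3/4,3/4]\times V$ with $V=[1,5/4]^D$, and the outputs of interest are $\cY=[0.8,1.2]$. These numbers are chosen for convenience in the lower bounds. The upper bounds use only that the relevant isoquants stay away from the ends of the scale range. Let $V_0\subset V_1$ be the cubes concentric with $V$ of sides $1/8$ and $3/16$. We write $|\cdot|$ for both Lebesgue measure and the Euclidean norm.

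\begin{definition}
\label{def:rup}
The function $g$ obeys the RUP law if $\log G(\cdot,v)$ is concave for every $v$ and its right derivative $\varepsilon(s,v)$, the elasticity of scale, satisfies $\varepsilon(s,v)\ge\varepsilon(s',v')$ whenever $x(s,v)\le x(s',v')$ coordinatewise.
\end{definition}

This is the monotonicity requirement of \citet{forsund}, adopted by \citet{yagi}, in a form that permits kinks. Let $T(v,y)$ be the solution $s$ of $G(s,v)=y$. Under Assumption~\ref{ass:tech} below, it exists, is unique and lies in $[-1/2,1/2]$ for $y\in\cY$.

\begin{definition}
\label{def:convex}
The function $g$ has convex isoquants if $\{x(s,v):v\in V,\ s\ge T(v,y)\}$ is convex for every $y\in\cY$.
\end{definition}

\begin{assumption}
\label{ass:tech}
For a constant $A\ge1$:
\begin{enumerate}[(i)]
\item $g$ is continuous and nondecreasing in the coordinatewise order, and $G(-1/2,v)\le0.8$ and $G(1/2,v)\ge1.2$ for all $v$.
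\item $g$ has convex isoquants.
\item $g$ obeys the RUP law, $1/A\le\varepsilon\le A$, and $\varepsilon(s,v)-\varepsilon(s',v)\ge(s'-s)/A$ for $s<s'$.
\item On every ray, $\varepsilon>1$ at output $0.9$ and $\varepsilon<1$ at output $1.1$.
\end{enumerate}
\end{assumption}

We denote this class by $\cG$. Some minimum speed in (iii) is needed, since the MPSS cannot be located when returns to scale are arbitrarily close to constant.

\begin{definition}
\label{def:mpss}
Let $Q\subset V$ be an axis-parallel cube of side $\lambda\ge0$. Its average elasticity and its MPSS are
\[
e_Q(y)=\frac1{|Q|}\int_Q\varepsilon\big(T(v,y),v\big)\,dv,
\qquad
y_Q^*=\sup\{y\in\cY:e_Q(y)\ge1\}.
\]
If $Q=\{v\}$, the average means the value at $v$, and we write $y^*(v)$ for $y^*_Q$.
\end{definition}

To interpret $y_Q^*$, consider firms that all produce $y$ and whose mixes are spread evenly over $Q$. If they all multiply their inputs by $e^u$, their mean log productivity changes by a concave function of $u$ with right derivative $e_Q(y)-1$ at zero. So $y_Q^*$ is the one output level at which neither expansion nor contraction helps. Under homotheticity it does not depend on $Q$.

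\begin{lemma}
\label{lem:basic}
Let $g\in\cG$. There are positive constants $c,C$, depending only on $A$, such that:
\begin{enumerate}[(i)]
\item $c\le G\le C$, and $c(s'-s)\le G(s',v)-G(s,v)\le C(s'-s)$ for $s<s'$.
\item For $y\in\cY$, the function $T(\cdot,y)$ is convex and $1$-Lipschitz in the maximum norm.
\item $e_Q(y)-e_Q(y')\ge c(y'-y)$ for $y<y'$ in $\cY$.
\item $|y^*(v)-y^*(v')|\le C\|v-v'\|_\infty$, and $\min_Q y^*\le y_Q^*\le\max_Q y^*$.
\end{enumerate}
\end{lemma}

\section{Estimation algorithm}
\label{sec:algorithm}

\subsection{Framework}

We observe $Y_j=G(s_j,v_j)+\eta_j$ for $j=1,\ldots,n$, where the noise $\eta_j$ has a known sub-Gaussian bound $\sigma>0$. The goal is to estimate $y^*_Q$ for a given cube $Q\subset V_0$ of side $\lambda\ge0$. With $\alpha_n,\beta_n$ as in \eqref{eq:rates}, put
\begin{equation}
\label{eq:b}
L=\log n,\qquad h=n^{-1/(d+4)},\qquad b_n=\max\big\{\alpha_n,\ L^{2/(d+6)}\beta_n\big\}.
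\end{equation}
Let $\bar Q$ be the cube concentric with $Q$ of side $\bar\lambda=\max\{\lambda,h\}$.

\subsection{Overview}

The first half of the sample locates the isoquants. The second half compares outputs just above and just below each estimated isoquant. Algorithm~\ref{algo} lists the steps. It does not use the constant $A$.

\begin{algorithm}
\caption{Estimation of the most productive scale size}
\label{algo}
\begin{algorithmic}[1]
\State Split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, and set $b=b_n$.
\State Set the output levels $y^{(i)}=0.85+ib$ for $1\le i\le0.3/b$.
\State From the first part, compute the isoquants $\hat T(\cdot,y^{(i)})$ and a density estimate $\hat p$.
\State From the second part, compute the elasticities $\hat e(y^{(i)})$ in \eqref{eq:ehat}.
\State \textbf{Return} $\hat y_Q=0.85+b\,\#\{i:\hat e(y^{(i)})>1\}$.
\end{algorithmic}
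\end{algorithm}

\subsection{Two-step estimation}

\subsubsection{Isoquant estimation}

A \emph{cluster} is a nonempty set $I$ consisting of all $j\le n_1$ for which $(s_j,v_j)$ lies in some intersection of $d+1$ closed half-spaces. The cluster \emph{certifies} the level $y$ if
\[
\frac1{\#I}\sum_{j\in I}Y_j\ \ge\ y+2(d+1)\sigma\sqrt{L/\#I}.
\]
With high probability, every such cluster contains a firm on or above the true isoquant. Call an affine function $\ell$ of $v$ \emph{admissible} for $y$ if no cluster that certifies $y$ has $s_j<\ell(v_j)$ for all its members. Define
\[
\hat T(v,y)=\sup\{\ell(v):\ell\text{ is admissible for }y\},
\]
truncated to $[-1/2,1/2]$. This step needs no bandwidth, because clusters of every size and shape are available at once. Admissibility depends only on which observations lie below $\ell$. For fixed $d$, evaluating $\hat T$ therefore takes polynomially many linear programs, although the degree is large.

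\subsubsection{Elasticity estimation}

Let $\hat p$ be a kernel estimate of the density of $(s_j,v_j)$, with a symmetric, Lipschitz, compactly supported kernel and bandwidth $(L/n)^{1/(d+4)}$. With $u_j=s_j-\hat T(v_j,y)$, put
\begin{equation}
\label{eq:ehat}
\hat e(y)=\frac{1}{y\,n_2\,|\bar Q|\,b^2}\sum_{j>n_1}
\frac{(Y_j-y)\operatorname{sign}(u_j)}{\hat p(s_j,v_j)}\,
\mathbf 1\{|u_j|\le b,\ v_j\in\bar Q\}.
\end{equation}
Terms with $\hat p(s_j,v_j)=0$ are omitted.

\section{Theoretical properties of the estimator}
\label{sec:theory}

\begin{assumption}
\label{ass:data}
\leavevmode
\begin{enumerate}[(i)]
\item The observations $(s_j,v_j,Y_j)$ are independent and identically distributed.
\item $(s_j,v_j)$ has a density $p$ on $\Omega$ with $1/A\le p\le A$, whose first and second partial derivatives are bounded by $A$.
\item $\E(e^{u\eta_j}\mid s_j,v_j)\le e^{\sigma^2u^2/2}$ for all $u\in\R$.
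\end{enumerate}
\end{assumption}

Part (iii) makes inputs exogenous and allows heteroscedasticity. From now on, $c$ and $C$ are positive constants that depend only on $d,A,\sigma$ and may change from line to line. All statements are for $n$ larger than such a constant. In Theorems~\ref{thm:mean} and~\ref{thm:variants} the constants may also depend on $Q$.

\subsection{Upper bounds}

The elasticity can jump, so a ray on which the isoquant is misplaced may contribute an error of order one. We therefore need to bound the share of such rays.

\begin{theorem}
\label{thm:isoquant}
Under Assumptions~\ref{ass:tech} and~\ref{ass:data}, the following holds with probability at least $1-C/n$. For all $y\in\cY$ and $0<b\le1/12$, we have $\hat T(\cdot,y)\ge T(\cdot,y)$ on $V_1$ and
\[
\big|\{v\in V_1:\hat T(v,y)>T(v,y)+3b\}\big|\ \le\ \frac{CL^2}{n^2b^{d+5}}.
\]
\end{theorem}

\begin{theorem}
\label{thm:upper}
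Under Assumptions~\ref{ass:tech} and~\ref{ass:data}, for every cube $Q\subset V_0$ of side $\lambda\ge0$,
\[
\E|\hat y_Q-y^*_Q|\le C\max\big\{\alpha_n,\ L^{2/(d+6)}\beta_n\big\}.
\]
\end{theorem}

When $\lambda\ge h$, the proof uses the RUP law only along rays.

\subsection{Lower bounds}

Let $\mathcal R_n(Q,\cG)=\inf_{\hat y}\sup\E|\hat y-y_Q^*|$. The infimum is over all estimators, and the supremum is over $g\in\cG$ and all distributions satisfying Assumption~\ref{ass:data}.

\begin{theorem}
\label{thm:lower}
There is $A_0=A_0(d)$ such that, for $A\ge A_0$ and every cube $Q\subset V_0$ of side $\lambda\ge0$,
\[
\mathcal R_n(Q,\cG)\ge c\max\big\{\alpha_n,\ L^{-3}\beta_n\big\}.
\]
This remains true if the design is known to be uniform and the noise is known to be $N(0,\sigma^2)$.
\end{theorem}

The technologies in the proof are infinitely differentiable, satisfy $\partial\varepsilon/\partial x_k<0$ for every $k$, and are concave along rays in the sampled region. So the bound also holds if rays must be S-shaped, provided the convex part may lie outside that region.

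Since $(\beta_n/\alpha_n)^{5(d+6)}=n^{d-4}\bar\lambda^{d^2-1}$, the two theorems agree up to constants whenever $\bar\lambda^{d^2-1}\le n^{4-d}L^{-10}$. This covers every cube when $d\le3$. It also covers a single ray in every dimension, where the risk has exact order $n^{-1/(d+4)}$. For a fixed cube and $d=4$, the risk lies between constant multiples of $n^{-1/5}$ and $(L/n)^{1/5}$.

The form of $\beta_n$ can be read from the construction. Let the isoquants have a corner rounded at radius $R$, and let the elasticity there fall by a constant across a layer of thickness $\tau$. Convexity allows shifts of size about $\tau$ on patches of diameter $\sqrt{\tau R}$. These shifts are lost in the noise when $n\tau^3(\tau R)^{D/2}\le1$. They can move the MPSS by about $\tau$ if the corner holds a share $\tau$ of the group, that is, if $R^D=\tau\lambda^D$. The two equalities give $\tau=\beta_n$.

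\subsection{Other targets and other axioms}

A different summary of a group is $\bar y_Q=|Q|^{-1}\int_Qy^*(v)\,dv$, the average of its ray-by-ray scale sizes. Pooling does not improve its exponent.

\begin{theorem}
\label{thm:mean}
Let $A\ge A_0$, and fix a cube $Q\subset V_0$ of positive side. Under Assumptions~\ref{ass:tech} and~\ref{ass:data}, the minimax mean absolute error for $\bar y_Q$ lies between $cL^{-3}n^{-1/(d+4)}$ and $Cn^{-1/(d+4)}$.
\end{theorem}

Finally, let $\cG^-\supset\cG$ be the class obtained by dropping convexity of the isoquants. Let $\cG^+\subset\cG$ be the class in which, in addition, $\varepsilon(\cdot,v)$ is $A$-Lipschitz for every $v$.

\begin{theorem}
\label{thm:variants}
Let $A\ge A_0$, and fix a cube $Q\subset V_0$ of positive side. Up to logarithmic factors, $\mathcal R_n(Q,\cG^-)$ has order $\max\{n^{-1/5},n^{-1/(d+2)}\}$ and $\mathcal R_n(Q,\cG^+)$ has order $\max\{n^{-1/5},n^{-2/(d+4)}\}$.
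\end{theorem}

\begin{table}[ht]
\centering
\caption{Minimax exponents for the MPSS of a fixed cube of input mixes}
\begin{tabular}{lcc}
\toprule
Class & Exponent & Equals $1/5$ if and only if\\
\midrule
$\cG^-$: isoquants need not be convex & $\min\{1/5,\,1/(d+2)\}$ & $d\le3$\\
$\cG$: convex isoquants & $\min\{1/5,\,2/(d+6)\}$ & $d\le4$\\
$\cG^+$: convex isoquants, Lipschitz elasticity & $\min\{1/5,\,2/(d+4)\}$ & $d\le6$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

Under Assumptions~\ref{ass:tech} and~\ref{ass:data}, we have found the minimax exponent for the most productive scale size at every resolution of the input mix. For fixed groups and at most four inputs, allowing non-homothetic isoquants leaves the single-input exponent intact. For individual rays, and for averages of ray-by-ray optima, each additional input slows the rate.

Three questions remain. The bounds differ by logarithmic factors for wide groups when $d\ge4$. The estimator uses smoothness of the input density, and we do not know the rates without it. We have also taken inputs to be exogenous, which excludes firms that choose them after observing their own productivity.

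\appendix
\section{Technical proofs}
\label{app:proofs}

\subsection{Proof of the lemma in Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
On each ray, $\log G$ vanishes somewhere and has slope in $[1/A,A]$. This gives (i). Part (iii) follows from (i) and Assumption~\ref{ass:tech}(iii).

Let $v,v'\in V$ and $\delta=\|v-v'\|_\infty\le1/4$. All coordinates of $v$ are at least one, so
\begin{equation}
\label{eq:order}
x(s,v')\le x(s+\delta,v).
\end{equation}
Monotonicity of $g$ gives $T(v,y)\le T(v',y)+\delta$, which is the Lipschitz bound in (ii).

For convexity, suppress $y$. Given $\mu\in[0,1]$, put $w=\mu e^{-T(v)}$ and $w'=(1-\mu)e^{-T(v')}$. The average of $x(T(v),v)$ and $x(T(v'),v')$ with weights proportional to $w,w'$ has mix $\mu v+(1-\mu)v'$ and log scale $-\log(w+w')$. By Definition~\ref{def:convex} and the arithmetic--geometric mean inequality,
\[
T(\mu v+(1-\mu)v')\le-\log(w+w')\le\mu T(v)+(1-\mu)T(v').
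\]

For (iv), let $s^*(v)=T(v,y^*(v))$. The elasticity on the ray exceeds one below $s^*(v)$ and is less than one above it. The RUP law and \eqref{eq:order} give $s^*(v)\le s^*(v')+\delta$. Hence
$y^*(v)\le G(s^*(v)+\delta,v')\le y^*(v')+C\delta$.
Finally, $e_Q>1$ below $\min_Qy^*$ and $e_Q<1$ above $\max_Qy^*$.
\end{proof}

\subsection{Proofs of the theorems in Section~\ref{sec:theory}}

\subsubsection{Proof of Theorem~\ref{thm:isoquant}}

We first show that a convex function is nearly affine on a large ellipsoid around most points.

\begin{lemma}
\label{lem:flat}
Let $T:V\to\R$ be convex and $1$-Lipschitz in the maximum norm. Let $0<b\le1$ and $\omega>0$. There is a set $B\subset V_1$ with $|B|\le C\omega^2b^{-D}$ and the following property. For each $v\in V_1\setminus B$ there are an ellipsoid $E\subset V$ centered at $v$ and an affine function $\ell_v$ such that
\[
|E|\ge\omega,\qquad \ell_v(v)=T(v),\qquad \ell_v\le T\le\ell_v+b\ \text{ on }E.
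\]
\end{lemma}

\begin{proof}
Put $T=+\infty$ outside $V$. For $\xi\in\R^D$ and $v\in V_1$, define
\[
K(\xi)=\Big\{v'\in V:T(v')-\xi\cdot v'\le\min_{z\in V}\big(T(z)-\xi\cdot z\big)+b\Big\},
\qquad P(v)=\{\xi:v\in K(\xi)\}.
\]
The set $P(v)$ is the $b$-subdifferential of $T$ at $v$. It is closed and convex, and contains a neighborhood of every subgradient at $v$. It lies in a fixed ball $\{|\xi|\le C_1\}$, because $\xi\cdot(v'-v)\le T(v')-T(v)+b\le2$ for $\xi\in P(v)$ and $v'\in V$. Its support function is \citep[Section 23]{rockafellar}
\begin{equation}
\label{eq:support}
\sup_{\xi\in P(v)}\xi\cdot z=\inf_{\mu>0}\frac{T(v+\mu z)-T(v)+b}{\mu}.
\end{equation}
By John's theorem, there are a point $\xi_0$ and an ellipsoid $J$ centered at zero with $\xi_0+J\subset P(v)\subset\xi_0+DJ$. Let $J^\circ$ be the polar ellipsoid, and set $E=v+\frac{b}{4D}J^\circ$.

Choose a subgradient $\xi_1$ at $v$. Let $\ell_v$ be the corresponding supporting affine function and $f(z)=(T-\ell_v)(v+z)\ge0$. Since $P(v)-\xi_1\subset2DJ$, we have $(\xi-\xi_1)\cdot z\le b/2$ for $\xi\in P(v)$ and $z\in E-v$. For such $z$, \eqref{eq:support} gives $\mu>0$ with $f(\mu z)+b<\mu b$. This forces $\mu>1$, so convexity gives $f(z)\le f(\mu z)/\mu<b$. Thus $E\subset V$ and $T\le\ell_v+b$ on $E$.

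It remains to bound the set of $v$ with $|E|<\omega$. Take such a $v$, and let $\xi\in\xi_0+J/2$, $\xi'\in J/2$ and $v'\in K(\xi)$. Since $\xi+\xi'\in P(v)$,
\[
(\xi+\xi')\cdot(v'-v)-b\ \le\ T(v')-T(v)\ \le\ \xi\cdot(v'-v)+b.
\]
Hence $\xi'\cdot(v'-v)\le2b$, which means $K(\xi)\subset v+4bJ^\circ$. Therefore $\xi_0+J/2$ is contained in
\[
\Xi=\{\xi:|\xi|\le C_1,\ |K(\xi)|\le(16D)^D\omega\},
\]
a set that does not depend on $v$. The product $|J|\,|J^\circ|$ depends only on $D$, so
\begin{equation}
\label{eq:bad}
|P(v)\cap\Xi|\ge|J/2|\ge cb^D/\omega.
\end{equation}
Let $B$ be the set of $v\in V_1$ with $|P(v)\cap\Xi|\ge cb^D/\omega$, with $c$ as in \eqref{eq:bad}. By Fubini's theorem,
\[
|B|\,\frac{cb^D}{\omega}\le\int_{V_1}|P(v)\cap\Xi|\,dv\le\int_\Xi|K(\xi)|\,d\xi\le C\omega.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:isoquant}]
Intersections of $d+1$ half-spaces cut at most $(m+1)^{(d+1)^2}$ subsets from $m$ points of $\R^d$. Conditioning on the design and taking a union bound shows that, with probability at least $1-2/n$, every cluster satisfies
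\begin{equation}
\label{eq:noise}
\Big|\frac1{\#I}\sum_{j\in I}\eta_j\Big|\le2(d+1)\sigma\sqrt{L/\#I}.
\end{equation}
Let $\Pi$ be the design distribution and $\Pi_1$ the empirical distribution of the first part of the sample. By the relative deviation inequality of Vapnik and Chervonenkis \citep[Theorem 5.1]{bbl}, with probability at least $1-1/n$ we have $\Pi(S)-\Pi_1(S)\le C\sqrt{\Pi(S)L/n}$ for all simplices $S$. In particular,
\begin{equation}
\label{eq:count}
n_1\Pi_1(S)\ge cn|S|-CL\qquad\text{for every simplex }S\subset\Omega.
\end{equation}
Work on these two events. Fix $y$, and write $T=T(\cdot,y)$.

By \eqref{eq:noise}, a cluster that certifies $y$ has a member with $G(s_j,v_j)\ge y$, that is, with $s_j\ge T(v_j)$. So every supporting affine function of $T$ is admissible, and $\hat T\ge T$ on $V_1$.

Apply Lemma~\ref{lem:flat} with $\omega=C_0L/(nb^3)$, where $C_0$ is chosen below. Then $|B|\le CC_0^2L^2/(n^2b^{d+5})$. Let $v\in V_1\setminus B$, and let $\ell$ be affine with $\ell(v)>T(v)+3b$. Consider
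\[
W=\big\{(s,v'):v'\in E,\ (\nabla\ell-\nabla\ell_v)\cdot(v'-v)\ge0,\ 2b\le s-\ell_v(v')\le3b\big\}.
\]
This convex set has volume at least $b\omega/2$. On it, $s<\ell(v')$ and $T(v')+b\le s\le T(v')+3b$. Hence $W\subset\Omega$ and $G\ge y+cb$ on $W$.

By John's theorem, $W$ contains a simplex of volume at least $c|W|$. By \eqref{eq:count}, for large $C_0$ its cluster has at least $cC_0L/b^2$ members. By \eqref{eq:noise}, this cluster certifies $y$ if $C_0$ is large enough. So $\ell$ is not admissible, and $\hat T(v,y)\le T(v)+3b$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

The next lemma analyzes the second step for any preliminary estimates. It does not use convexity of the isoquants.

\begin{lemma}
\label{lem:second}
Let $g\in\cG^-$, $\bar Q\subset V_1$ and $(n|\bar Q|)^{-1/5}\le b=o(1)$. Condition on the first part of the sample. Suppose that $|\hat p-p|\le Cb$ on $[-5/8,5/8]\times V_1$ and that $|\hat T|\le1/2$. Suppose also that, at each level $y^{(i)}$,
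\begin{equation}
\label{eq:pilot}
|\hat T-T|\le Cb\ \text{ on $\bar Q$, outside a set of measure at most }Cb|\bar Q|.
\end{equation}
Then $|\hat y_Q-y^*_{\bar Q}|$ has conditional expectation $O(b)$. If $g\in\cG^+$, it is enough to assume $\int_{\bar Q}|\hat T-T|\le Cb|\bar Q|$ in place of \eqref{eq:pilot}.
\end{lemma}

\begin{proof}
Fix $y=y^{(i)}$ and put $\Delta=|\hat T-T|$. In both cases the average of $\Delta$ over $\bar Q$ is $O(b)$. The indicator in \eqref{eq:ehat} has probability $O(b|\bar Q|)$, so
\begin{equation}
\label{eq:var}
\operatorname{Var}\hat e(y)\le\frac{C}{n|\bar Q|b^3}\le Cb^2.
\end{equation}
The mean is
\[
\E\hat e(y)=\frac1{y|\bar Q|b^2}\int_{\bar Q}\int_{-b}^b\big\{G(\hat T+u,v)-y\big\}\operatorname{sign}(u)\,\frac{p}{\hat p}(\hat T+u,v)\,du\,dv.
\]
The term in braces is $O(\Delta+b)$, and $p/\hat p=1+O(b)$. Replacing $p/\hat p$ by one thus changes the mean by $O(b)$. Since $G(\cdot,v)$ is absolutely continuous with derivative $G\varepsilon$, we obtain
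\begin{equation}
\label{eq:mean}
\E\hat e(y)=\frac1{|\bar Q|}\int_{\bar Q}\int_{-b}^b\frac{b-|u|}{b^2}\,\frac{(G\varepsilon)(\hat T+u,v)}{y}\,du\,dv+O(b).
\end{equation}
The weight $(b-|u|)/b^2$ integrates to one.

On a ray with $\Delta\le Cb$, the output $G(\hat T+u,v)$ is within $C_2b$ of $y$ for some constant $C_2$. The elasticity at that point therefore lies between its values on the same ray at outputs $y+C_2b$ and $y-C_2b$. The remaining rays have share $O(b)$, and the integrands are bounded. It follows that
\begin{equation}
\label{eq:sandwich}
e_{\bar Q}(y+C_2b)-Cb\le\E\hat e(y)\le e_{\bar Q}(y-C_2b)+Cb.
\end{equation}
If $g\in\cG^+$, then $G\varepsilon$ is Lipschitz in $s$. In that case \eqref{eq:mean} and the bound on the average of $\Delta$ give $\E\hat e(y)=e_{\bar Q}(y)+O(b)$, so \eqref{eq:sandwich} holds again.

Call $i$ misclassified if $\mathbf 1\{\hat e(y^{(i)})>1\}\ne\mathbf 1\{y^{(i)}<y^*_{\bar Q}\}$. Suppose that $|y^{(i)}-y^*_{\bar Q}|$ exceeds a large multiple of $b$. By \eqref{eq:sandwich} and Lemma~\ref{lem:basic}(iii), the mean of $\hat e(y^{(i)})$ is on the correct side of one by at least $c|y^{(i)}-y^*_{\bar Q}|$. By \eqref{eq:var} and Chebyshev's inequality, $i$ is misclassified with probability at most $Cb^2/|y^{(i)}-y^*_{\bar Q}|^2$. The levels are spaced $b$ apart, so the expected number of misclassified levels is bounded. The error $|\hat y_Q-y^*_{\bar Q}|$ is at most $b$ times one plus this number.
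\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $b=b_n$, which tends to zero uniformly in $\lambda$. The usual bias bound, Bernstein's inequality and a union bound over a fine grid give
\[
\sup_{[-5/8,5/8]\times V_1}|\hat p-p|\le C(L/n)^{2/(d+4)}\le Cb
\]
with probability at least $1-C/n$. By \eqref{eq:b}, $L^2/(n^2b^{d+5})\le b|\bar Q|$. Hence Theorem~\ref{thm:isoquant} gives \eqref{eq:pilot} with probability at least $1-C/n$. The error is always bounded, so Lemma~\ref{lem:second} yields $\E|\hat y_Q-y^*_{\bar Q}|\le Cb$.

If $\lambda\ge h$, then $\bar Q=Q$. Otherwise, Lemma~\ref{lem:basic}(iv) gives $|y^*_{\bar Q}-y^*_Q|\le Ch=C\alpha_n$.
\end{proof}

\subsubsection{Preliminaries for the lower bounds}

In all lower bounds, the design is uniform on $\Omega$ and the noise is $N(0,\sigma^2)$. Put
\[
T_0(v)=-\frac1d\sum_{i=1}^{D}\log v_i.
\]
We describe technologies in coordinates $(t,v)$, where $t=s-T_0(v)$ unless stated otherwise. Subscripts $t,v,\zeta$ denote partial derivatives, so that $\varepsilon=G_t/G$.

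The domain is convex in log inputs. For a smooth technology, monotonicity of $g$ and $\varepsilon$ can therefore be checked from their derivatives in each $\log x_i$. The isoquants are convex if
\begin{equation}
\label{eq:hessian}
\nabla^2T-\nabla T\,\nabla T^{\top}\succeq0.
\end{equation}
Indeed, $e^{-T}$ is then concave, so its perspective $x_de^{-T(v)}$ is concave in $x$. The set in Definition~\ref{def:convex} is where this function is at least one.

The reference technology $G=1+t$ is $g(x)=1+d^{-1}\sum_{i=1}^d\log x_i$. It has $\varepsilon=1/g$, and the left side of \eqref{eq:hessian} is at least $(2d^2)^{-1}$ times the identity. For large $A$ it satisfies all the required inequalities strictly. Consequently, for a suitable $A_0(d)$ and $A\ge A_0$:
\begin{equation}
\label{eq:open}
\text{every smooth $G$ close enough to $1+t$ in the $C^2$ norm belongs to $\cG^+$.}
\end{equation}
Below, $a>0$ is a sufficiently small constant depending on $d$. We fix a smooth even function $\chi:\R\to[0,1]$ that equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Given disjoint balls of radius $\rho$ with centers $z_j\in V$, put
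\[
\varphi_j(v)=\chi(3|v-z_j|/\rho),\qquad\tilde\varphi_j(v)=\chi(6|v-z_j|/\rho).
\]
Both vanish outside the $j$th ball, and $\varphi_j=1$ wherever $\tilde\varphi_j>0$.

Let $M=2\lceil L\rceil$ and $k=M^3$. Let $m+M/2$ have the binomial distribution with parameters $M$ and $1/2$. Let $\nu_+$ and $\nu_-$ be the laws of $m$ given that it is even and odd, respectively. The $M$th difference of a polynomial of lower degree vanishes, so $\E[(-1)^mm^i]=0$ for $0\le i<M$. Thus $\nu_+$ and $\nu_-$ have the same moments of order less than $M$, and both have mean zero.

\begin{lemma}
\label{lem:parity}
Let $G_m=G_0+\sum_{j=1}^Nm_jf_j$ with $N\le n$. Suppose that the $f_j$ have disjoint supports of volume at most $w$, where $nw\ge L^2$ and $nwM^2\max_j\|f_j\|_\infty^2\to0$. Let $\vartheta$ be a real parameter. Suppose that, for each sign, $\pm(\vartheta(G_m)-1)\ge\delta_n$ with probability tending to one when the $m_j$ are independent with law $\nu_\pm$. Then, for large $n$, every estimator of $\vartheta$ has mean absolute error at least $\delta_n/3$ at some $G_m$.
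\end{lemma}

\begin{proof}
By Bernstein's inequality, with probability tending to one each support contains at most $Cnw$ design points. Condition on such a design. The observations in the $j$th support reduce by sufficiency to one $N(m_j\mu_j,1)$ variable, where $\mu_j^2$ is the sum of $f_j^2/\sigma^2$ over the design points. For large $n$, $|m_j\mu_j|\le1$.

The density of $N(u,1)$ relative to $N(0,1)$ is $\sum_iu^iH_i/i!$, where the Hermite polynomials $H_i$ are orthogonal with squared norms $i!$. By moment matching and the Cauchy--Schwarz inequality, the two mixtures for one support have $L_1$ distance at most $(\sum_{i\ge M}4/i!)^{1/2}\le(8/M!)^{1/2}$. The supports are independent, and $n(8/M!)^{1/2}\to0$. So the two mixture laws of the whole sample have total variation distance $o(1)$.

The test that checks whether the estimator exceeds one therefore has error probabilities summing to at least $1-o(1)$. Hence the two Bayes risks sum to at least $\delta_n(1-o(1))$.
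\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $z_0$ be the center of $Q$.

\emph{Step 1: the term $\alpha_n$.} Write $\alpha=\alpha_n$, and note that $\alpha\le\bar\lambda$. Put
\[
G_\pm=1+t\pm a\alpha t\,\chi(t/\alpha)\,\chi\big(|v-z_0|/(\sqrt d\,\bar\lambda)\big).
\]
The perturbations have $C^2$ norm $O(a)$, so $G_\pm\in\cG^+$ by \eqref{eq:open}. For $v\in Q$ and $|t|\le2\alpha$, we have $\varepsilon=(1\pm a\alpha)/G_\pm$. Hence $y^*_Q=1\pm a\alpha$. The Kullback--Leibler divergence between the two samples is at most $Cn\alpha^5\bar\lambda^D=C$. The two-point bound \citep[Theorem 2.2]{tsybakov} gives risk at least $c\alpha_n$.

\emph{Step 2: the construction for $\beta_n$.} We may now assume that $\tau:=\beta_n>\alpha_n$. This is false when $\bar\lambda=h$, so $\lambda>h$. Also $\tau\le h$. From $n^2\lambda^D\tau^{d+6}=1$ and $n\lambda^D\tau^5>1$ we get $\lambda^D>\tau^{d-4}$. Put
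\[
R=\lambda\tau^{1/D},\qquad\rho=\sqrt{\tau R}.
\]
Then
\begin{equation}
\label{eq:scales}
R>\tau^{1-2/D},\qquad\frac\tau\rho=\frac\rho R<\tau^{1/D},\qquad n\tau^3\rho^D=1.
\end{equation}
All $o(\cdot)$ terms below are uniform in $\lambda$ and in $|m_j|\le M/2$. The ball $U$ of radius $R$ about $z_0$ lies in $Q$ and occupies a share of order $\tau$ of it. Create a rounded corner by taking
\[
t=s-T_0(v)-a\gamma(v),\qquad\gamma(v)=(R^2+|v-z_0|^2)^{1/2}.
\]
The function $\gamma$ is convex and $1$-Lipschitz, and $\nabla^2\gamma$ is at least $(3R)^{-1}$ times the identity on $U$.

Let $\psi(v)=\chi(3|v-z_0|/R)^d$, which vanishes outside $U$. Place $N\asymp(R/\rho)^D$ disjoint balls of radius $\rho$ inside $\{\psi=1\}$. Fix a smooth concave function $F_0$ that vanishes on $[-1,1]$, has $F_0''=-1$ for $2\le|\zeta|\le3$, and has $F_0''=0$ for $|\zeta|\ge4$. Fix $c_1>0$ with $c_1|(\zeta^2\chi)''|\le1/4$, so that $c_1\le1/8$. Define
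\begin{align}
F(\zeta,v)&=F_0(\zeta)+\chi(\zeta)\Big[-c_1\psi(v)\zeta^2+\sum_{j=1}^N\Big\{\frac{\pi m_j}{ak}\varphi_j(v)+\frac{c_1\sin(k\zeta)}{k^2}\tilde\varphi_j(v)\Big\}\Big],\notag\\
G_m&=1+t+a\tau F(t/\tau,v).\label{eq:Gm}
\end{align}

\emph{Step 3: $G_m$ satisfies Assumption~\ref{ass:tech}.} For $|\zeta|\le2$, we have $F_{\zeta\zeta}\le-2c_1\psi+c_1\sum_j\tilde\varphi_j\le-c_1\psi$. For $2\le|\zeta|\le3$, we have $F_{\zeta\zeta}\le-3/4+c_1+o(1)\le-c_1\psi$. For $|\zeta|\ge3$, $F=F_0$. The derivatives $F_\zeta$ and $F_{\zeta\zeta}$ are bounded by constants independent of $a$. Hence $G=1+t+O(a)$, $G_t=1+O(a)$ and $G_{tt}\le0$. It follows that
\begin{equation}
\label{eq:epst}
\varepsilon_t=G_{tt}/G-\varepsilon^2\le-c(1+|G_{tt}|).
\end{equation}
These facts give all the conditions in Assumption~\ref{ass:tech} that concern a single ray.

Derivatives in $v$ at fixed $t$ vanish unless $|\zeta|\le3$ and $v\in U$. In that region $|G_{tt}|\ge c\psi/\tau$, and
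\[
|F_v|+|F_{\zeta v}|\le C\psi^{1-1/d}/R+o(1/\rho)\mathbf 1\{\psi=1\},
\qquad|F_{vv}|\le C/R^2+o(1/\rho^2).
\]
By \eqref{eq:scales}, $\psi^{1-1/d}/R\le(1+\psi/\tau)\,\tau^{2/D-1/d}$, and $\tau\ll\rho\ll R$. Therefore
\[
G_v=o(\tau/\rho),\qquad G_{vv}=o(\tau/\rho^2),\qquad G_{tv}=o(1/\rho),\qquad G_{tv}=o(1+|G_{tt}|).
\]
In particular, $G_v=o(1)$ and $\varepsilon_v=o(1+|G_{tt}|)$. Moreover, $\partial t/\partial\log x_i=1/d+O(a)$ and $\partial v/\partial\log x_i$ is bounded. Together with \eqref{eq:epst}, this shows that $g$ is strictly increasing and $\varepsilon$ is strictly decreasing in every input.

Write an isoquant as $t=\theta(v)$. Implicit differentiation and $G_{tt}=O(1/\tau)$ give $\nabla\theta=-G_v/G_t=o(\tau/\rho)$ and
\[
|\nabla^2\theta|\le C\big(|G_{vv}|+|G_{tv}|\,|\nabla\theta|+|G_{tt}|\,|\nabla\theta|^2\big)=o(\tau/\rho^2)=o(1/R).
\]
Both derivatives vanish outside $U$. So $a\gamma+\theta$ is convex, with gradient at most $a+o(1)$. Since $T_0$ satisfies \eqref{eq:hessian} with a fixed margin, $T=T_0+a\gamma+\theta$ satisfies it too. Thus $G_m\in\cG$.

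\emph{Step 4: separation.} The isoquant at output one is given by $\zeta+aF(\zeta,v)=0$, where $\zeta=t/\tau$. On it, $\varepsilon=1+aF_\zeta$. Outside the $N$ balls, the solution is $\zeta=0$ and $\varepsilon=1$.

In the $j$th ball, put $\zeta_0=-\pi m_j\varphi_j(v)/k=O(M^{-2})$. The left side of the equation is $O(M^{-4})$ at $\zeta_0$ and has slope at least $1/2$. So the solution is $\zeta=\zeta_0+O(M^{-4})$. Where $\tilde\varphi_j>0$, this gives $k\zeta=-\pi m_j+O(1/M)$. Consequently,
\[
\varepsilon=1-2ac_1\zeta+\frac{ac_1}k\tilde\varphi_j\cos(k\zeta)
=1+\frac{ac_1}{k}\Big\{2\pi m_j\varphi_j+(-1)^{m_j}\tilde\varphi_j+O(1/M)\Big\}.
\]
Under either prior, $N^{-1}\sum_jm_j$ has mean zero and variance at most $M^2/N$. This tends to zero, since $N\ge c/\tau$. Also $(-1)^{m_j}=\pm1$ under $\nu_\pm$, and $N\rho^D/|Q|\asymp\tau$. Averaging over $Q$ gives, with probability tending to one,
\begin{equation}
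\label{eq:sep}
\pm\big(e_Q(1)-1\big)\ge c\tau/k.
\end{equation}
For $|y-1|\le\tau$, the elasticity at output $y$ equals $1/y$ on rays outside $U$. On rays in $U$, which have share $O(\tau)$, it is $(C/\tau)$-Lipschitz in $y$. Hence $e_Q$ is $C$-Lipschitz on this interval. Since $e_Q$ is decreasing, \eqref{eq:sep} gives $\pm(y_Q^*-1)\ge c\tau/k$.

\emph{Step 5: conclusion.} The family \eqref{eq:Gm} has the form in Lemma~\ref{lem:parity}, with $f_j=(\pi\tau/k)\chi(t/\tau)\varphi_j(v)$ and $w\asymp\tau\rho^D$. By \eqref{eq:scales}, $nw\asymp\tau^{-2}$ and $N\le C\rho^{-D}=Cn\tau^3\le n$. Also $nwM^2\|f_j\|^2_\infty=O(M^2/k^2)\to0$. The lemma gives risk at least $c\tau/k\ge cL^{-3}\beta_n$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:mean}}

\begin{proof}
For the upper bound, partition $Q$ into equal cubes of side at most $h$, and average the single-ray estimators at their centers. Theorem~\ref{thm:upper} and Lemma~\ref{lem:basic}(iv) bound the risk by $Ch$.

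For the lower bound, place $N\asymp h^{-D}$ disjoint balls of radius $\rho=h$ in $Q$. With $t=s-T_0(v)$ and $\zeta=t/h$, put
\[
G_m=1+t+h^2\chi(\zeta)\sum_j\Big\{\frac{\pi m_j}{k}\zeta\varphi_j(v)+\frac{a\sin(k\zeta)}{k^2}\tilde\varphi_j(v)\Big\}.
\]
The perturbation has $C^2$ norm $O(a)+o(1)$, so \eqref{eq:open} applies.

The MPSS on a ray solves $G_t=G$. Outside the balls, this gives $y^*(v)=1$. In the $j$th ball it forces $\zeta=o(1)$, and then
\[
\zeta=\frac{\pi m_j}k\varphi_j+\frac ak\tilde\varphi_j\cos(k\zeta)+O(h),\qquad y^*(v)=1+h\zeta+O(h^2).
\]
Where $\tilde\varphi_j>0$, we get $|k\zeta-\pi m_j|\le a+o(1)\le1$, and so $(-1)^{m_j}\cos(k\zeta)\ge1/2$. The average of the $m_j$ tends to zero in probability. Hence $\pm(\bar y_Q-1)\ge ch/k$ with probability tending to one under $\nu_\pm$. Lemma~\ref{lem:parity} applies with $w\asymp h^d$ and $\|f_j\|_\infty\le Ch^2/k$, since $nh^{d+4}=1$.
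\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:variants}}

\begin{proof}
\emph{Upper bounds.} We replace the isoquant estimator. Partition $\Omega$ into congruent boxes with sides of order $\delta$, equal in all the $v$ directions, where $n\delta^d\ge L^2$. On each box, fit an affine function by least squares to the first part of the sample, and call the result $\hat G$. By Bernstein's inequality, with probability at least $1-C/n$ every box has of order $n\delta^d$ points and a well-conditioned rescaled Gram matrix. Together with the sub-Gaussian bound, this gives, with probability at least $1-C/n$ and on every box,
\begin{equation}
\label{eq:local}
\sup|\hat G-G|\le C\inf_{\ell\text{ affine}}\sup|G-\ell|+C\sqrt{L/(n\delta^d)}.
\end{equation}
Let $\hat T(v,y)$ be the smallest minimizer of $|\hat G(s,v)-y|$ over $s\in n^{-1}\mathbb Z\cap[-1/2,1/2]$.

For $g\in\cG^-$, \eqref{eq:order} and Lemma~\ref{lem:basic}(i), which does not use convexity, show that $G$ is Lipschitz on $\{|s|\le5/8\}$. With $\delta=(L/n)^{1/(d+2)}$, \eqref{eq:local} gives $|\hat T-T|\le C\delta$ everywhere. Apply Lemma~\ref{lem:second} with $b=\max\{(n|Q|)^{-1/5},\delta\}$.

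For $g\in\cG^+$, take $\delta=(L/n)^{1/(d+4)}$. Again $|\hat T-T|\le C\delta$. By \eqref{eq:order} and the RUP law, $\varepsilon$ is Lipschitz in $v$ as well as in $s$, and hence so is $\partial G/\partial s$. Let $W$ be a cell of the partition of $V$ that meets $Q$, with center $z$ and side $\delta'\asymp\delta$. For $v\in W$ and $|s-T(v)|\le C\delta$,
\[
G(s,v)=y+\frac{\partial G}{\partial s}(T(z),z)\,\big(s-T(v)\big)+O(\delta^2).
\]
Let $\mathsf e_i$ be the coordinate vectors. The cell $W$ lies in the convex hull of the points $z\pm D\delta'\mathsf e_i$. So, on $W$, the convex function $T$ exceeds a supporting affine function at $z$ by at most
\[
\kappa_W=\sum_{i=1}^D\big\{T(z+D\delta'\mathsf e_i)+T(z-D\delta'\mathsf e_i)-2T(z)\big\}.
\]
Applying \eqref{eq:local} on the boxes within $C\delta$ of the isoquant gives $|\hat T-T|\le C(\delta^2+\kappa_W)$ on $W$. Along each row of cells in direction $\mathsf e_i$, the $i$th second differences telescope to $O(\delta)$, because $T$ is Lipschitz. Hence $\sum_W|W|\kappa_W=O(\delta^2)$. Apply the last part of Lemma~\ref{lem:second} with $b=\max\{(n|Q|)^{-1/5},\delta^2\}$. In both cases $b\ge(L/n)^{2/(d+4)}$, so the condition on $\hat p$ holds as before.

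\emph{Lower bounds.} Step 1 of the proof of Theorem~\ref{thm:lower} gives $cn^{-1/5}$ for both classes. For the other terms, take $t=s-T_0(v)$ and place $N\asymp\rho^{-D}$ disjoint balls in $Q$.

For $\cG^-$, use \eqref{eq:Gm} with $\psi\equiv1$ and $\rho=\tau=n^{-1/(d+2)}$. Now $G_v=o(1)$. Also $G_{tv}=o(1/\tau)$, and it vanishes unless $|G_{tt}|\ge c/\tau$. So Step 3 gives every condition except convexity. Step 4 gives $\pm(e_Q(1)-1)\ge c/k$ with probability tending to one, and $e_Q$ is $(C/\tau)$-Lipschitz. Thus $\pm(y^*_Q-1)\ge c\tau/k$. Since $n\tau^3\rho^D=1$, Step 5 applies unchanged.

For $\cG^+$, take $\rho=h$ and
\[
G_m=1+t+\chi(t/h)\sum_j\Big\{\frac{\pi m_jh^2}{k}\varphi_j(v)+\frac{ah^4\sin(kt/h^2)}{k^2}\tilde\varphi_j(v)\Big\}.
\]
The perturbation has $C^2$ norm $O(a)+o(1)$, so \eqref{eq:open} applies. The isoquant at output one is exactly $t=-\sum_j\pi m_jh^2\varphi_j(v)/k$, and on it
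\[
\varepsilon=1+\frac{ah^2}{k}\sum_j(-1)^{m_j}\tilde\varphi_j(v).
\]
Here $e_Q$ is $C$-Lipschitz, so $\pm(y_Q^*-1)\ge ch^2/k$ under $\nu_\pm$. Lemma~\ref{lem:parity} applies with $w\asymp h^d$ and $\|f_j\|_\infty\le\pi h^2/k$.
\end{proof}

\end{document}
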